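# A Short Proof that Factor Graph Neural Networks Represent Max-Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor Graph Neural Networks (FGNNs) pass learned messages between the variables and factors of a graphical model. The main theorem of Zhang, Dupty, Wu, Shi and Lee (2023) says that an FGNN with max aggregation can run Max-Product belief propagation exactly, with a number of parameters polynomial in the number of states, the order of the factors and their rank. We give a short, self-contained proof. The network is specified by one formula and a table with three rows, and it is verified by one invariant. The same weights work for all graphs and all real log-potentials. In particular, the parameter count is independent of the degrees of the variables, which the original theorem asserts but its construction does not achieve. We also show that the degree must appear in either the depth or the width, and that either choice is possible.

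## 1 Introduction

Graph neural networks and belief propagation both compute by exchanging messages along the edges of a graph. If a network family contains an inference algorithm as a special case, then it can represent a solution to every problem that the algorithm solves. Zhang et al. (2023, Corollary 7) give such a guarantee for the FGNN with max aggregation. They show that it represents Max-Product exactly, and they bound the number of parameters by a polynomial in the number of states $d$, the largest factor order $n$ and the largest rank $R$ of the decomposed factors.

The difficulty is that Max-Product adds messages, whereas the aggregator can only take their maximum. The original proof uses two lemmas and five propositions. It rewrites the algorithm with auxiliary messages, shifts the potentials to make them non-negative, and divides the factor update between the two modules of a layer, using tensors masked by $-\infty$. Each module then has to produce a sum through a max aggregator. At a variable, this requires separate coordinates for every incident factor. The construction in their Appendix A.4 therefore has a layer with $O(\Delta^2d^2)$ parameters, where $\Delta$ is the largest degree of a variable, although $\Delta$ does not occur in the theorem.

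In this paper we keep the factor update in one piece. Once a factor holds its incoming messages, all of its outgoing messages are given by a single formula, which is a small ReLU network. Only the sum at a variable remains, and we obtain it by letting the incident factors take turns. For $\mu\ge0$ and integers $p,s$,

$$
\big(\mu-\lvert p\mu-s\mu\rvert\big)_+=\begin{cases}\mu,&s=p,\\ 0,&s\ne p,\end{cases}\tag{1}
$$

where $a_+=\max(a,0)$. A factor that has message $\mu$ and is $p$-th in line starts a counter at $p\mu$ and subtracts $\mu$ at every layer. By (1), it can release its message exactly when the counter reaches zero. The counter is measured in units of the message itself, so no bound on the potentials is needed.

This proves the theorem with the stated parameter bound (Corollary 5), using $\Delta+2$ layers per iteration. Zhang et al. also note that $k$ iterations take $O(k)$ layers. A variant with a single repeated layer achieves $2k+1$ layers when the size may depend on $\Delta$, as theirs does (Proposition 6). No construction can make both depth and width independent of $\Delta$ (Proposition 7).

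## 2 Related work

The FGNN and its relation to Max-Product first appeared in Zhang, Wu and Lee (2020). The argument there and its extension in Zhang et al. (2023) are the closest earlier work, and we know of no other proof for this architecture. From them we keep the use of the decomposition of Kohli and Kumar (2010), and the observation that a maximum of zero-padded non-negative vectors is their concatenation. We also use the distributive law behind belief propagation (Aji and McEliece, 2000) and the standard ReLU formula for a maximum (see Arora et al., 2018). Everything we need is proved below.

Marra et al. (2021) simulate Max-Product in a different architecture, and they also evaluate the factor update inside multi-layer perceptrons. Their argument uses sum aggregation and lists all joint assignments of a factor, so it covers neither max aggregation nor the bound in terms of rank.

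Numbering the edges at a node is the port numbering of distributed computing (Angluin, 1980), which Sato et al. (2019) brought to graph neural networks. Taking turns on a shared channel is the familiar idea of time-division multiplexing. We have not seen its implementation by (1) elsewhere.

The limitations of max aggregation are well known (Xu et al., 2019; Wagstaff et al., 2019). Our lower bound applies, across several layers, the observation of Qi et al. (2017) that a max-pooled vector with $w$ coordinates is determined by at most $w$ of the pooled elements.

## 3 Preliminaries

In this section we fix notation for the algorithm, the network and the potentials.

### 3.1 Graphical models and Max-Product belief propagation

Consider a factor graph whose variables take values in a set $X$ of size $d$. A factor $c$ has an ordered scope $s(c)=(i_1,\dots,i_{|c|})$ with $|c|\le n$. A variable $i$ belongs to a set $N(i)$ of at most $\Delta$ factors. As aggregation requires, no node is isolated. The log-potentials $\theta_i(x_i)$ and $\theta_c(\mathbf x_c)$ are arbitrary real-valued functions.

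Starting from $m^0_{c\to i}=0$, Max-Product computes the following vectors in $\mathbb R^d$:

$$
\begin{aligned}
\nu^k_{i\to c}&=\theta_i+\sum_{c'\in N(i)\setminus\{c\}}m^k_{c'\to i},\\
m^{k+1}_{c\to i}(x_i)&=\max_{\mathbf x_c\setminus x_i}\Big[\theta_c(\mathbf x_c)+\sum_{i'\in s(c)\setminus\{i\}}\nu^k_{i'\to c}(x_{i'})\Big],\\
b^k_i&=\theta_i+\sum_{c\in N(i)}m^k_{c\to i}.
\end{aligned}\tag{2}
$$

### 3.2 Factor Graph Neural Networks

A *ReLU network* alternates affine maps with the coordinatewise map $a\mapsto a_+$. We count all entries of its matrices and biases as parameters, including zeros. We use the identities

$$
a=a_+-(-a)_+,\qquad \lvert a\rvert=a_++(-a)_+,\qquad \max(a,b)=b+(a-b)_+ .\tag{3}
$$

The first carries a value through a layer. Applying the last along a balanced binary tree gives the maximum of $r$ numbers in width $O(r)$ and depth $O(\log 2r)$.

An *FGNN layer* (Zhang et al., 2023, Algorithm 1) has a Variable-to-Factor (VF) module and a Factor-to-Variable (FV) module. With max aggregation, they update the factor features $g_c$ and the variable features $f_i$ by

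$$
\tilde g_c=\max_{i\in s(c)}\mathcal Q_{\rm VF}(t_{ci})\,\mathcal M_{\rm VF}(g_c,f_i),\qquad
\tilde f_i=\max_{c\in N(i)}\mathcal Q_{\rm FV}(t_{ci})\,\mathcal M_{\rm FV}(g_c,f_i).\tag{4}
$$

Here $t_{ci}$ is a fixed edge feature and the maxima are coordinatewise. Each $\mathcal M$ is a vector-valued ReLU network, and each $\mathcal Q$ is a matrix-valued one. We say that the edge $(c,i)$ *sends* the vector $\mathcal Q\mathcal M$. Our results also cover the *sequential* variant, in which the FV module reads $\tilde g_c$ instead of $g_c$. A repeated layer is counted once, as it must be for a parameter bound that does not involve the number of iterations.

An edge $(c,i)$ has a *position* $j$, defined by $i=i_j$. It also has a *port* $p$, obtained by numbering $N(i)$ as $0,\dots,|N(i)|-1$ in any order. Our edge features encode only $j$ and $p$. The original construction also needs to distinguish the edges at a variable. This is unavoidable, since duplicating a factor together with its edge features changes (2) but changes no maximum in (4).

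### 3.3 Tensor decompositions

As in Zhang et al. (2023), each factor is written as a maximum of at most $R$ rank-1 tensors. In log space this reads

$$
\theta_c(x_1,\dots,x_{|c|})=\max_{1\le z\le R}\ \sum_{j=1}^n\varphi_{c,j}(x_j,z)\qquad\text{for all }\mathbf x\in X^n.\tag{5}
$$

A factor of smaller order is padded with $\varphi_{c,j}=0$, and one of smaller rank by repeating a value of $z$. In their notation, $d=|X|$, $n=\max_c|c|$ and $R=\max_c|\mathcal Z_c|$.

The inputs to the network are $f_i=\theta_i$ and $g_c=\varphi_c$. Factors may instead be given as tables, viewed as functions on $X^n$ that ignore any extra coordinates. In that case $R=d^n$, as in the original paper, and we use the following explicit form of the Kohli–Kumar decomposition.

**Lemma 1.** *A ReLU network of width $O(ndR)$ and depth $O(\log 2R)$ maps every table $\theta_c$ to an array $\varphi_c$ satisfying (5) with $R=d^n$.*

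## 4 Proposed Construction

In this section we first express the factor update as a ReLU network. We then give three layers that collect its inputs, evaluate it and deliver its outputs. The proofs are in Appendix A.

### 4.1 Neuralizing the factor update

We store a vector $v\in\mathbb R^d$ as the non-negative vector $\widehat v=(v_+,(-v)_+)\in\mathbb R^{2d}$. The linear map $D(v',v'')=v'-v''$ recovers it. For an array $u$ with rows $u_1,\dots,u_n\in\mathbb R^{2d}$, let $F(\varphi,u)$ be the array with rows $F_j=\widehat{G_j}$, where

$$
G_j(x)=\max_z\Big[\varphi_j(x,z)+\sum_{l\ne j}\max_{y\in X}\big[\varphi_l(y,z)+(Du_l)(y)\big]\Big].\tag{6}
$$

**Proposition 2.** *The map $F$ is a ReLU network of width $O(ndR)$ and depth $O(\log 2dR)$. If $Du_l=\nu^k_{i_l\to c}$ for $l\le|c|$ and $u_l=0$ for $l>|c|$, then $F_j(\varphi_c,u)=\widehat m^{\,k+1}_{c\to i_j}$ for all $j\le|c|$.*

### 4.2 FGNN for Max-Product Belief Propagation

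The next lemma lets us define a layer by saying what its edges send.

**Lemma 3.** *Let $H_1,\dots,H_r$ be ReLU networks of width at most $w$ and depth at most $L$, with a common output dimension. There is a module with $O(r^2w^2L)$ parameters in which an edge with feature $t\in\mathbb R^r$ sends $\sum_a t_aH_a(g_c,f_i)$.*

We take $t_{ci}=(e_j,\,p\,e_j)\in\mathbb R^{2n}$, where $e_j$ is the $j$-th unit vector. An edge can then send any vector of the form $H_j(g_c,f_i)+p\,H_{n+j}(g_c,f_i)$.

A factor stores $g_c=(\varphi,\mu,u)$, where $\mu$ and $u$ each have $n$ rows in $\mathbb R^{2d}$. The array $\mu$ holds the outgoing messages, and $u$ is working space. A variable stores $f_i=(h,\beta)$, where $h,\beta\in\mathbb R^{2d}$ hold its unary potential and its belief. Write $E_j(v)$ for the array with $v$ in row $j$ and zeros elsewhere. The three layers are as follows.

| Layer | Sent to the factor | Sent to the variable |
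|---|---|---|
| Collect | $\big(\varphi,\ 0,\ E_j(\beta-\mu_j)\big)$ | $(h,\ h)$ |
| Compute | $\big(\varphi,\ F(\varphi,u),\ p\,E_j(F_j(\varphi,u))\big)$ | $(h,\ \beta)$ |
| Deliver | $(\varphi,\ \mu,\ u-\mu)$ | $\big(h,\ \beta+(\mu_j-\lvert u_j\rvert)_+\big)$ |

We say that the features are in *state $k$* if, at every factor $c$ and every variable $i$,

$$
\varphi=\varphi_c,\qquad \mu_j=\widehat m^{\,k}_{c\to i_j}\quad(j\le|c|),\qquad
h=\widehat\theta_i,\qquad \beta=\widehat\theta_i+\sum_{c\in N(i)}\widehat m^{\,k}_{c\to i}.\tag{7}
$$

Nothing is required of $u$ or of the remaining rows of $\mu$.

**Proposition 4.** *Collect, followed by Compute and then $\Delta$ copies of Deliver, takes state $k$ to state $k+1$.*

Iterating this proposition gives the main result.

**Corollary 5 (main theorem).** *For any $d,n,R$ there are four FGNN layers with max aggregation (an input layer, Collect, Compute and Deliver) that have*

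$$
O\big(n^4d^2R^2\log(2dR)\big)
$$

*parameters in total and represent Max-Product exactly. That is, for every factor graph with these bounds, all real log-potentials and every $k\ge0$, a stack of $1+k(\Delta+2)$ of these layers, followed by a linear map, outputs the beliefs $b^k_i$ and the messages $m^k_{c\to i}$ of (2). The weights depend only on $d$, $n$ and $R$.*

### 4.3 Trading depth for width

The remaining two results are not needed for Corollary 5. They concern the number of layers. First, if a variable has room for all its incoming messages, the factors need not take turns.

**Proposition 6.** *With a number of parameters polynomial in $d,n,R$ and $\Delta$, the beliefs $b_i^k$ are computed exactly by an input layer, $2k$ copies of one FGNN layer with max aggregation, and a linear map. In the sequential variant, $k$ copies suffice.*

Second, the degree has to appear somewhere. Consider a star of binary variables, with centre $x_0$, leaves $x_1,\dots,x_\Delta$, zero unary potentials and factors $\theta_c(x_0,x_c)=a_cx_0x_c$ for $c=1,\dots,\Delta$. Here $d=n=2$ and $R\le4$. Each $a_c$ enters the network only through the input feature of factor $c$.

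**Proposition 7.** *Suppose that an FGNN with max aggregation and any fixed edge features determines $b^1_0$ from the final feature of the centre, for all positive integers $a_1,\dots,a_\Delta$. If its layers output variable features of dimensions $w_1,\dots,w_L$, then $w_1+\dots+w_L\ge\Delta$.*

Each output coordinate of a module has its own row of $\mathcal Q$, and hence its own parameters. So any construction whose parameter count is independent of $\Delta$ needs $\Omega(\Delta)$ layers for one iteration, which matches Corollary 5.

## 5 Conclusion

The representation of Max-Product by an FGNN follows from two facts: the whole factor update is the small ReLU network (6), and the counter (1) lets a max aggregator accumulate a sum. The resulting weights are independent of the graph and the potentials. The degree of the variables can be paid for in depth or in width, but it cannot be avoided.

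## Appendix A. Proof of propositions

### A.1 Decomposed potentials and the factor update

**Proof of Lemma 1.** Let $z$ range over $X^n$. Put $K=\max\theta_c-\min\theta_c$ and

$$
\varphi_{c,j}(x,z)=\theta_c(z)/n-K\cdot\mathbf 1[x\ne z_j].
$$

The sum in (5) equals $\theta_c(\mathbf x)$ when $z=\mathbf x$, and is at most $\max\theta_c-K=\min\theta_c$ otherwise. This proves (5). The array $\varphi_c$ is linear in $(\theta_c,K)$, and $K=\max\theta_c+\max(-\theta_c)$ is computed by (3). ∎

**Proof of Proposition 2.** Apart from affine maps, (6) consists of $nR$ maxima of $d$ numbers followed by $nd$ maxima of $R$ numbers. One further ReLU layer produces $\widehat{G_j}$. The size bound follows from (3).

Now substitute (5) into (2). The coordinates $l>|c|$ do not affect $\theta_c$ and have $Du_l=0$, so we may maximize over them as well:

$$
m^{k+1}_{c\to i_j}(x_j)=\max_{(x_l)_{l\ne j}}\ \max_z\Big[\varphi_{c,j}(x_j,z)+\sum_{l\ne j}\big[\varphi_{c,l}(x_l,z)+(Du_l)(x_l)\big]\Big].
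$$

Exchange the two maxima. For fixed $z$, each $x_l$ occurs in only one summand, so the summands can be maximized separately. The result is $G_j(x_j)$. ∎

### A.2 Recovering Max-Product

**Proof of Lemma 3.** Let $\mathcal M$ run $H_1,\dots,H_r$ side by side and stack their outputs, using (3) to equalize their depths. It has width $O(rw)$ and depth at most $L$. Let $\mathcal Q(t)=[\,t_1I\ \cdots\ t_rI\,]$, which is linear in $t$ and has $O(r^2w^2)$ parameters. Then $\mathcal Q(t)\mathcal M=\sum_at_aH_a$. ∎

**Proof of Proposition 4.** A value sent by all the edges at a node passes through the maximum unchanged. In particular, $\varphi$ and $h$ never change. Fix an edge $(c,i)$ with position $j$ and port $p$.

*Collect.* By (7),

$$
\beta-\mu_j=\widehat\theta_i+\sum_{c'\in N(i)\setminus\{c\}}\widehat m^{\,k}_{c'\to i}.
$$

This vector is non-negative, and $D$ maps it to $\nu^k_{i\to c}$. All other edges of $c$ send zero in row $j$, so it becomes the new $u_j$. The rows of $u$ beyond $|c|$ become zero. At the variable, $\beta$ is reset to $\widehat\theta_i$.

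*Compute.* By Proposition 2, the new $\mu_j$ is $\widehat m^{\,k+1}_{c\to i}\ge0$. Again all other edges send zero in row $j$ of $u$, so the new $u_j$ is $p\mu_j$.

*Deliver.* Number the copies $s=0,\dots,\Delta-1$. They leave $\mu$ unchanged, so copy $s$ reads $u_j=p\mu_j-s\mu_j$. By (1), the edge sends $\beta+\mu_j\ge\beta$ to the variable if $p=s$, and sends $\beta$ otherwise. Hence copy $s$ adds to $\beta$ the message at port $s$, or adds nothing if there is no such port. After all $\Delta$ copies, $\beta=\widehat\theta_i+\sum_{c\in N(i)}\widehat m^{\,k+1}_{c\to i}$, and the features are in state $k+1$. ∎

In the sequential variant, the FV module of copy $s$ reads $u_j=p\mu_j-(s+1)\mu_j$. The same proof applies with the ports numbered from $1$.

**Proof of Corollary 5.** In the input layer, every edge sends $(\varphi_c,0,0)$ to its factor and $(\widehat\theta_i,\widehat\theta_i)$ to its variable. If the input is a table, $\varphi_c$ is computed by Lemma 1. This produces state $0$. By Proposition 4, a further $k(\Delta+2)$ layers produce state $k$, in which $D\beta=b_i^k$ and $D\mu_j=m^k_{c\to i_j}$.

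Every vector sent has the form $H_j+pH_{n+j}$. By (3), Lemma 1 and Proposition 2, these maps are ReLU networks of width $O(ndR)$ and depth $O(\log2dR)$ that depend only on $d,n,R$. Lemma 3 with $r=2n$ gives the layers and the parameter bound. ∎

### A.3 Depth and width

**Proof of Proposition 6.** Let $t_{ci}\in\mathbb R^{n\Delta}$ be the one-hot encoding of $(j,p)$. A factor stores $(\varphi,u)$ and a variable stores $(h,v)$, where $v$ has rows $v_0,\dots,v_{\Delta-1}\in\mathbb R^{2d}$. The input layer sets $\varphi=\varphi_c$, $h=\widehat\theta_i$, $u=0$ and $v=0$. In the repeated layer, an edge sends

$$
\Big(\varphi,\ E_j\big(h+\textstyle\sum_{p'\ne p}v_{p'}\big)\Big)\ \text{ to its factor},\qquad
\Big(h,\ E_p\big(F_j(\varphi,u)\big)\Big)\ \text{ to its variable}.
$$

By Lemma 3, this layer has polynomial size.

Suppose that $v_p=\widehat m^{\,k}_{c\to i}$ for every edge and that the unused rows of $v$ are zero, as holds for $k=0$. As in Collect, the VF module produces $Du_j=\nu^k_{i\to c}$, with zero unused rows. By Proposition 2, the FV module that reads this $u$ produces $v_p=\widehat m^{\,k+1}_{c\to i}$, again with zero unused rows. That module belongs to the next layer, or to the same layer in the sequential variant. By induction, after $k$ such rounds $D(h+\sum_pv_p)=b_i^k$. ∎

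**Proof of Proposition 7.** On the star, $b_0^1(1)-b_0^1(0)=\sum_ca_c$. Suppose that $W=\sum_\ell w_\ell<\Delta$, and fix an integer $B>\Delta^W$.

For $a\in\{1,\dots,B\}^\Delta$, list one factor attaining each of the $W$ scalar maxima taken at the centre. Let $c^*$ be the first factor missing from this list. Label $a$ by the list together with the entries $(a_c)_{c\ne c^*}$. There are at most $\Delta^WB^{\Delta-1}<B^\Delta$ labels, so two different inputs have the same label. They differ only in $a_{c^*}$.

By induction over the modules, every node other than factor $c^*$ and its leaf has the same feature in both runs. Indeed, the centre receives each coordinate from the same factor $c\ne c^*$ in both runs, and none of the remaining nodes is adjacent to $c^*$ or its leaf. The two runs therefore give the same output at the centre, although their sums $\sum_ca_c$ differ. This is a contradiction. ∎

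### A.4 Example of the Deliver layer

Suppose that a variable has three factors, at ports $0,1,2$, whose stored messages equal $5,2,7$ in some coordinate. That coordinate evolves as follows.

| Copy $s$ | Counters $u$ read | $(\mu-\lvert u\rvert)_+$ | $\beta-h$ afterwards |
|---|---|---|---|
| 0 | $0,\ 2,\ 14$ | $5,\ 0,\ 0$ | $5$ |
| 1 | $-5,\ 0,\ 7$ | $0,\ 2,\ 0$ | $7$ |
| 2 | $-10,\ -2,\ 0$ | $0,\ 0,\ 7$ | $14$ |
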